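\documentclass[10pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[sort]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{A Short Proof of Long-Term Identification with Imperfect Surrogates\\ by Subtracting the Bridge Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small\noindent\textbf{Summary}\quad
Past experiments can reveal how to turn short-term metrics into a forecast of a new treatment's long-term effect. \citet{bibaut2023} proved that this remains possible when the metrics are confounded with the outcome and part of the effect passes through a hidden mediator for which only a proxy is recorded. Their proof uses three lemmas to project onto the mediators, exchange the outcome for a bridge function, and project back. We give a proof that needs no lemmas. The model is unchanged when a function of the metrics is subtracted from the outcome, so the bridge function can be taken to be zero. What remains is a one-line formula for the mean outcome and one use of completeness. We also give a short proof of the accompanying consistency theorem for cross-fold risk minimization, by treating each experimental cell as a single observation.
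\end{quote}

\section{Learning Surrogates from Past Experiments}

\begin{figure}[b]
\centering
\caption{The causal diagram of \citet[Figure 1b]{bibaut2023}. The dashed variables are never recorded. The dotted one is recorded only in past experiments.}\label{fig:model}
\begin{tikzpicture}[every node/.style={draw,circle,minimum size=0.8cm,inner sep=0pt},thick]
\node (a) at (0,0) {$A$};
\node (s1) at (2,0.65) {$S_1$};
\node[dashed] (u2) at (2,-0.65) {$U_2$};
\node[dashed] (u1) at (3,1.55) {$U_1$};
\node (s2) at (4,-0.65) {$S_2$};
\node[dotted] (y) at (4,0.65) {$Y$};
\foreach \p/\q in {a/s1,a/u2,u2/s1,u2/s2,u2/y,s2/y,s1/y,u1/s1,u1/y}
  \draw[-latex] (\p) -- (\q);
\end{tikzpicture}
\end{figure}

A decision about a treatment $A$ must often be made before the outcome $Y$ that matters can be measured. A subscription service, for instance, sees the usage $S$ of a new feature within days, but sees renewals only months later. One would like a function $h$ such that the mean of $h(S)$ equals the mean of $Y$ under treatments that have not yet been tried.

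Under the criterion of \citet{prentice1989}, that $Y$ is independent of $A$ given $S$, the regression of $Y$ on $S$ serves this purpose; it is the surrogate index of \citet{athey2019}. The criterion can fail if $S$ and $Y$ have a hidden common cause, or if some of the effect bypasses $S$. \citet{peysakhovich2018} address the first problem by using past experiments as instruments. For the second, \citet{ghassami2021} show how proxies can stand in for a hidden mediator, adapting the bridge functions that \citet{miao2018} used for hidden confounders.

\subsection{The Identification Theorem and Its Original Proof}

\citet{bibaut2023} treat both problems together, in the model of Figure~\ref{fig:model}. Their main identification result, Theorem~\ref{thm:id} below, says that any $h$ that matches the mean outcome in every past experimental cell also matches it under a new treatment.

Their proof follows the pattern of proximal inference. Their Lemmas 4 and 5 establish the proxy condition $S_2\indep A\mid S_1,U_2$. Their Lemma 6 combines it with completeness to show that $h$ and the mean response function have the same projection onto $(S_1,U_2)$. A chain of seven equalities then passes from $E[Y(a)]$ to the response function, to its projection, to the projection of $h$, and back to $h$.

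We know of no other proof of this theorem. Later papers work under different hypotheses. \citet{bibaut2024} assume that some function of $S$ is valid under all treatments, which is part of the conclusion here. The structural model of \citet{vanderlaan2025} has no hidden mediator. \citet{hung2026} and \citet{liu2026} study two-sample designs, with proxies for a confounder and with a separate instrument, respectively.

\subsection{Removing the Bridge Function}

Our starting point is that both $S_1$ and $S_2$ are parents of $Y$ in Figure~\ref{fig:model}. Hence $Y-h(S)$ is itself an outcome satisfying all the assumptions, and it suffices to prove the theorem for $h=0$. There are then no longer two functions whose projections must be compared, and we never derive the proxy condition. We need only that the mean outcome is linear in the law of $(S_1,U_2)$, which can be read directly from the potential outcomes.

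The other ingredients are not new. The linear formula is an instance of the g-formula of \citet{robins1986}, and we remove $U_1$ from it as \citet{bibaut2023} do in the first steps of their chain. The final appeal to completeness is the uniqueness argument of \citet{newey2003}, which is also the last step of their Lemma 6. What we add is the reduction, and the observation that these two ingredients then suffice.

Section~\ref{sec:id} states the theorem, and Appendix~\ref{app:id} proves it. Section~\ref{sec:cons} and Appendix~\ref{app:cons} do the same for the consistency result of \citet[Theorem 2]{bibaut2023}, and can be read independently. We do not revisit their central limit theorem for the linear model.

\section{Identifying Long-Term Means via Subtraction and Completeness}\label{sec:id}

The historical data record a cell assignment $A$, short-term metrics $S=(S_1,S_2)$, and a long-term outcome $Y$. The treatment acts through $S_1$ and through a hidden mediator $U_2$, of which $S_2$ is a proxy. We write $s,t,u$ for values of $S_1,S_2,U_2$. The index $a$ ranges over all treatments, including a new treatment $a'$ that $A$ never takes. The assumptions and their numbering are those of \citet{bibaut2023}.

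\begin{assumption}[Potential outcomes]\label{a:po}
The data are generated from random variables $S_1(a)$, $U_2(a)$, $S_2(u)$ and $Y(s,t,u)$ by
\[
S_1=S_1(A),\qquad U_2=U_2(A),\qquad S_2=S_2(U_2),\qquad Y=Y(S_1,S_2,U_2).
\]
\end{assumption}

\begin{definition}
Put $S_2(a)=S_2(U_2(a))$, $S(a)=(S_1(a),S_2(a))$ and $Y(a)=Y(S(a),U_2(a))$. The mean response function is $f(s,t,u)=E[Y(s,t,u)]$.
\end{definition}

The next two assumptions confine confounding to a variable $U_1$ acting on $S_1$ and $Y$.

\begin{assumption}[Independence]\label{a:ind}
For some random variable $U_1$ and all $a,s,t,u$,
\begin{align}
(U_1,Y(s,t,u),S_1(a))&\indep(U_2(a),S_2(u)),\label{eq:blocks}\\
Y(s,t,u)&\indep S_1(a)\mid U_1,\label{eq:upper}\\
U_2(a)&\indep S_2(u).\label{eq:lower}
\end{align}
\end{assumption}

\begin{assumption}[Randomization]\label{a:rand}
The assignment $A$ is independent of the family consisting of $U_1$ and all potential outcomes.
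\end{assumption}

The confounder may shift the outcome, provided that the shift averages to zero under each treatment.

\begin{assumption}[Homogeneity]\label{a:hom}
The function $\varphi(s,t,u_1,u)=E[Y(s,t,u)\mid U_1=u_1]-f(s,t,u)$ satisfies $E[\varphi(S_1(a),t,U_1,u)]=0$ for all $a,t,u$.
\end{assumption}

The last two assumptions ask that the metrics and the past experiments be rich enough.

\begin{assumption}[Bridge function]\label{a:bridge}
The equation $E[Y-h(S)\mid A]=0$ a.s.\ has a solution $h$.
\end{assumption}

\begin{assumption}[Completeness]\label{a:comp}
The only function $g$ with $E[g(S_1,U_2)\mid A]=0$ a.s.\ is $g=0$.
\end{assumption}

As in the original proof, the means in question are taken to exist: each $Y(s,t,u)$ is integrable, and so are $Y$, $h(S)$ and $f(S,U_2)$, historically and under each treatment. Since potential outcomes are evaluated at random arguments, we must also say how the independence statements are read. Our proof is the same under either of the following readings.
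\begin{itemize}
\item \emph{Discrete.} The variables $A,S_1,S_2,U_2$ have countable state spaces, and the assumptions hold as printed, one value of the indices at a time. The variables $Y$ and $U_1$ are unrestricted. This includes the setting of the original proof, which sums over the values of these variables.
\item \emph{Structural.} All state spaces are standard Borel, and $Y(s,t,u)$, $S_2(u)$ and $(S_1(a),U_2(a))$ are jointly measurable functions of their indices and of noise variables $\xi$, $\zeta$ and $\omega$, respectively. Assumption~\ref{a:ind} holds with $\xi,\zeta$ in place of $Y(s,t,u),S_2(u)$, the assignment is independent of $(U_1,\xi,\zeta,\omega)$, and $\varphi$ is computed from the conditional law of $\xi$ given $U_1$.
\end{itemize}
Some such convention is necessary, as an example at the end of Appendix~\ref{app:id} shows.

\begin{theorem}[{\citealp[Theorem 1]{bibaut2023}}]\label{thm:id}
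Let Assumptions \ref{a:po}--\ref{a:comp} hold. Then every solution $h$ of $E[Y-h(S)\mid A]=0$ satisfies
\[
E[Y(a')]=E[h(S(a'))].
\]
\end{theorem}

For $h=0$ the theorem says that an outcome with mean zero in every past cell has mean zero under $a'$. The reason is that $E[Y(a)]=E[g(S_1(a),U_2(a))]$ for a function $g$ that does not depend on $a$, and the past cells force $g=0$. This formula does not involve conditioning on $A=a$, so it applies to the new treatment exactly as it does to the old ones.

\section{Cell-Level Losses for Learning the Bridge Function}\label{sec:cons}

To estimate $h$ from many small cells, \citet{bibaut2023} minimize a risk that multiplies averages from different folds, extending the jackknife estimator of \citet{angrist1999}. Their consistency proof expands the estimation error into four terms and bounds each by an Orlicz norm argument, conditionally on the other folds. This expansion can be avoided. The empirical risk is an average of independent losses, one per cell, so the classical random entropy argument \citep[Chapter II]{pollard1984} applies directly.

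\subsection{The cross-fold risk as an average over cells}

There are $K$ equally weighted cells of $n$ units each, and $N=Kn$. Every cell is split into $L\ge2$ equal folds without reference to the data. Given the cells and folds, which we hold fixed, the units are independent, and those in cell $a$ follow the law of $(S,Y)$ given $A=a$. With $[\Pi h](a)=E[h(S)\mid A=a]$, the cross-fold risk of \citet{bibaut2023} equals
\[
R(h)=\frac1K\sum_{a=1}^K[\Pi h](a)\Big(\tfrac12[\Pi h](a)-E[Y\mid A=a]\Big).
\]
Let $\bar h_{a,v}$ and $\bar Y_{a,v}$ be the averages of $h(S_i)$ and $Y_i$ over fold $v$ of cell $a$, and let $\bar h_{a,-v}$ be the average of $h(S_i)$ over the rest of that cell. The empirical risk is
\[
\widehat R(h)=\frac1K\sum_{a=1}^K\ell_a(h),\qquad\text{where}\qquad
\ell_a(h)=\frac1L\sum_{v=1}^L\bar h_{a,-v}\Big(\tfrac12\bar h_{a,v}-\bar Y_{a,v}\Big).
\]

\subsection{Consistency under an entropy condition}

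Suppose that $\widehat h$ minimizes $\widehat R$ over a class $\mathcal H$. Put
\[
\|h\|_{1,N}=\frac1N\sum_{i=1}^N|h(S_i)|\qquad\text{and}\qquad
\rho_N(h)=\|h\|_{1,N}+\frac1K\sum_{a=1}^K|[\Pi h](a)|.
\]
Write $\mathcal N(\epsilon,\mathcal H,\rho)$ for the smallest size of an $\epsilon$-net in $\mathcal H$ for a seminorm $\rho$. As usual, minimizers, suprema and covering numbers are taken to be measurable.

\begin{assumption}[Boundedness]\label{a:bdd}
We have $|Y|\le1$ a.s., and $|h|\le1$ for all $h\in\mathcal H$.
\end{assumption}

\begin{assumption}[Entropy]\label{a:ent}
For each $\epsilon>0$, $\log\mathcal N(\epsilon,\mathcal H,\rho_N)=o_P(N)$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem 2]{bibaut2023}}]\label{thm:cons}
Under Assumptions \ref{a:bdd} and \ref{a:ent}, $R(\widehat h)-\inf_{\mathcal H}R\to0$ in probability as $K\to\infty$ with $n$ fixed.
\end{theorem}

The proof uses only the empirical part $\|\cdot\|_{1,N}$ of $\rho_N$. It chooses the net after conditioning on the data, so the randomness of the net causes no difficulty. The resulting bound is in terms of $K$ and does not improve as $n$ grows; for rates in that regime, see \citet{bibaut2024} and \citet{vanderlaan2025}.

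\appendix

\section{Proof of identification (Theorem \ref{thm:id})}\label{app:id}

\begin{proof}
Replace each $Y(s,t,u)$ by $Y(s,t,u)-h(s,t)$. Subtracting a constant from a potential outcome changes neither the independence statements nor $\varphi$, while $Y$ and $Y(a)$ become $Y-h(S)$ and $Y(a)-h(S(a))$. We may therefore take $h=0$.

Let $g(s,u)=E[f(s,S_2(u),u)]$, and fix a treatment $a$, old or new. By \eqref{eq:lower}, the law of $(S_2(a),U_2(a))$ is $\nu(dt,du)=\Pr[S_2(u)\in dt]\,\Pr[U_2(a)\in du]$. Then
\begin{equation}\label{eq:main}
E[Y(a)]=\int E[Y(S_1(a),t,u)]\,d\nu=\int E[f(S_1(a),t,u)]\,d\nu=E[g(S_1(a),U_2(a))],
\end{equation}
where
\begin{itemize}
\item the first equality conditions on $U_2(a)=u$ and $S_2(u)=t$, which by \eqref{eq:blocks} does not change the law of $Y(S_1(a),t,u)$;
\item the second is Assumption~\ref{a:hom}, because by \eqref{eq:upper} the mean of $Y(S_1(a),t,u)$ given $(S_1(a),U_1)$ is $f(S_1(a),t,u)+\varphi(S_1(a),t,U_1,u)$;
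\item the third integrates out $t$ and uses $S_1(a)\indep U_2(a)$, which is part of \eqref{eq:blocks}.
\end{itemize}
By Assumptions \ref{a:po} and \ref{a:rand}, equation \eqref{eq:main} for the historical treatments reads $E[g(S_1,U_2)\mid A]=E[Y\mid A]=0$. Assumption~\ref{a:comp} gives $g=0$, and \eqref{eq:main} at $a'$ gives $E[Y(a')]=0$.
\end{proof}

\paragraph{The two readings.}
In the discrete reading, \eqref{eq:blocks} and \eqref{eq:upper} are applied on each event $\{S_1(a)=s\}$, where $Y(S_1(a),t,u)=Y(s,t,u)$. In the structural reading they are applied to the noise variables through Fubini's theorem. In both, the integrability of $Y(a)$ and $f(S(a),U_2(a))$ justifies the iterated integrals. It also shows that the mean defining $g$ exists at almost every value of $(S_1(a),U_2(a))$, for each $a$; where it does not exist we set $g=0$.

\medskip
The remaining comments concern the scope of the theorem and are not used in its proof.

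\paragraph{The arrow from $U_2$ to $S_1$.}
Figure~\ref{fig:model} contains this arrow, although \eqref{eq:blocks} makes $S_1(a)$ and $U_2(a)$ independent. The proof also allows the arrow to create dependence. In the discrete reading, let $S_1(a)=S_1(a,U_2(a))$ and impose Assumptions \ref{a:ind}--\ref{a:hom} with $S_1(a,u)$ in place of $S_1(a)$. Then \eqref{eq:main} holds, for the same three reasons, with $S_1(a,u)$ in its two middle terms.

\paragraph{Almost sure completeness.}
We read $g=0$ in Assumption~\ref{a:comp} as holding everywhere, as does Lemma 6 of \citet{bibaut2023}. If it is weakened to $g(S_1,U_2)=0$ a.s., the proof still covers every $a'$ for which the law of $(S_1(a'),U_2(a'))$ is absolutely continuous with respect to that of $(S_1,U_2)$. Without such overlap the conclusion can fail: take $S_1=0$ historically, $S_1(a')=1$, $Y(s,t,u)=s$ and $h=0$, with $S_2,U_1,U_2$ constant.

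\paragraph{Why a convention is needed.}
With a continuous proxy, independence for each fixed value of the indices is too weak for the theorem to hold. Let $A$ and $W$ be uniform on $\{0,1\}$ and $T$ uniform on $[0,1]$, all independent. Take $U_1,U_2$ constant, $S_2(u)=T$, $S_1(a)=a$ for $a\in\{0,1\}$, $S_1(a')=W$, and
\[
Y(s,t,u)=(-1)^{s+W}\,\mathbf 1\{t=T\}.
\]
Each $Y(s,t,u)$ vanishes almost surely, $S_1=A$, and $E[Y\mid A]=0$. So Assumptions \ref{a:po}--\ref{a:comp} hold index by index with $h=0$, and yet $Y(a')=1$.

\section{Proof of consistency (Theorem \ref{thm:cons})}\label{app:cons}

Let $\sigma_1,\dots,\sigma_K$ be independent uniform signs, independent of the data. We use the standard maximal inequality \citep[Section 2.5]{boucheron2013}: for fixed $x_1,\dots,x_M\in[-b,b]^K$,
\begin{equation}\label{eq:max}
E\Big[\max_{j\le M}\frac1K\sum_{a=1}^K\sigma_ax_{j,a}\Big]\le b\min\Big\{1,\sqrt{2\log(M)/K}\Big\}.
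\end{equation}

\begin{proof}
The losses $\ell_1,\dots,\ell_K$ are independent and bounded by $3/2$. Since distinct folds are independent, $E[\widehat R(h)]=R(h)$. For $h,h'\in\mathcal H$, changing one factor at a time gives
\begin{equation}\label{eq:lip}
\frac1K\sum_a|\ell_a(h)-\ell_a(h')|
\le\frac1{KL}\sum_{a,v}\Big(\tfrac32|\bar h_{a,-v}-\bar h'_{a,-v}|+\tfrac12|\bar h_{a,v}-\bar h'_{a,v}|\Big)
\le2\|h-h'\|_{1,N}.
\end{equation}
Fix $\epsilon>0$ and let $M=\mathcal N(\epsilon,\mathcal H,\|\cdot\|_{1,N})$. Then
\begin{align*}
E[R(\widehat h)]-\inf_{\mathcal H}R
&\le E\Big[\sup_{h\in\mathcal H}\big(R(h)-\widehat R(h)\big)\Big]\\
&\le2E\Big[\sup_{h\in\mathcal H}\frac1K\sum_a\sigma_a\ell_a(h)\Big]\\
&\le4\epsilon+3E\Big[\min\Big\{1,\sqrt{2\log(M)/K}\Big\}\Big],
\end{align*}
where
\begin{itemize}
\item the first inequality holds because $E[\widehat R(\widehat h)]\le E[\widehat R(h)]=R(h)$ for each $h\in\mathcal H$;
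\item the second is symmetrization: by Jensen's inequality we may replace $E[\ell_a]$ with an independent copy $\ell'_a$, then multiply the independent symmetric processes $\ell'_a-\ell_a$ by $\sigma_a$ and split the supremum;
\item the third conditions on the data, passes to an $\epsilon$-net using \eqref{eq:lip}, and applies \eqref{eq:max} with $b=3/2$.
\end{itemize}
Since $M\le\mathcal N(\epsilon,\mathcal H,\rho_N)$ and $n$ is fixed, Assumption~\ref{a:ent} gives $\log(M)/K\to0$ in probability. The last expectation therefore tends to zero by bounded convergence. As $\epsilon$ is arbitrary, the nonnegative variable $R(\widehat h)-\inf_{\mathcal H}R$ tends to zero in mean, and hence in probability.
\end{proof}

\end{document}
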